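# Polynomial-Size Approximation of Planar Convex Flow Costs via M-convexity and L-convexity

Claude

*Autonomous unpublished manuscript*

The minimum cost of a convex-cost flow is a convex function of the supplies at the terminals. We consider planar networks of arbitrary size with all $n$ terminals on the outer face and with arbitrary convex arc costs. We show that if this function is bounded by $1$ in absolute value on a box, then on the concentric box of one fifth the width it is within $\varepsilon$ of the value function of a linear program of bit size $(n/\varepsilon)^{O(1)}$. The same holds for every polyhedral function that is M-convex in the supplies and L-convex in their partial sums. With only one of these two properties, size exponential in $n$ can be necessary. The proof reduces such a function to a variational problem on a triangle and shows that its regularized minimizers have few local shapes.

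*Key Words:* M-convex function, L-convex function, planar network, nonlinear resistor, model reduction, metric entropy

## 1. INTRODUCTION

A network communicates with its surroundings only through its terminals. A basic question in network theory is how much information is needed to describe this external behavior, and whether the amount can be bounded independently of the interior.

Let $m\ge2$ and $n=m+1$. Consider a finite directed graph with terminals $1,\dots,n$ and a convex cost $f_a:\mathbf R\to\mathbf R\cup\{+\infty\}$ on each arc $a$. Its *cost function* is
$$F(x)=\inf_\xi\sum_a f_a(\xi(a))\qquad(x\in\mathbf R^m),$$
where the flow $\xi$ has net outflow $x_i$ at terminal $i\le m$ and is conserved at all nonterminals. In electrical terms, $F$ is the content of a network of monotone resistors, and its subgradients are the terminal voltages. The network is *circular planar* if it is embedded in a disk and meets the boundary circle exactly in the terminals, in their cyclic order.

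Murota and Shioura [16] introduced polyhedral M-convex and L-convex functions to capture the structure of flow and tension problems in real variables. For piecewise-linear costs, the flow problem gives an M-convex function and the tension problem an L-convex one. Planar duality exchanges the two problems, so a circular planar network has both properties. More precisely, put
$$F^{\rm M}(x,x_n)=\begin{cases}F(x)&(x_1+\dots+x_n=0),\\+\infty&(\text{otherwise}),\end{cases}$$
$$F^{\rm L}(h_0,\dots,h_m)=F(h_1-h_0,\dots,h_m-h_{m-1}),$$
and let $\mathcal P_m$ be the class of functions $F$ for which $F^{\rm M}$ is polyhedral M-convex and $F^{\rm L}$ is polyhedral L-convex. The second condition is also known as multimodularity.

We show that the two properties together force a short approximate description. By a *program* we mean rational data $(A,B,a,b)$, with *value function*
$$\widetilde F(x)=\min_z\{\langle a,z\rangle\mid Az\le b+Bx\}.$$
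Its *size* is the length of its binary encoding. It *$\varepsilon$-approximates* $F$ if $|F-\widetilde F|\le\varepsilon$ at every point of the cube $K=[0,1]^m$.

**THEOREM 1.1.** *There is an absolute constant $c\ge1$ with the following property. Suppose that $|F|\le1$ on $(-2,3)^m$ and that either*

(a) *$F\in\mathcal P_m$, or*

(b) *$F$ is the cost function of a circular planar network with convex arc costs.*

*Then for $0<\varepsilon\le1/2$ some program of size at most $(m/\varepsilon)^c$ $\varepsilon$-approximates $F$.*

The bound does not involve the number of arcs, the number of breakpoints, or any smoothness of the costs. Capacity constraints are allowed. By translation and scaling, the theorem applies to any cube, with error measured against the oscillation of $F$ on the enlarged cube. Neither of the two convexity properties suffices alone.

**THEOREM 1.2.** *There is an absolute constant $c'>0$ such that, for all $m\ge2$ and $\varepsilon>0$, there is a function $F$ with $|F|\le1$ on $(-2,3)^m$ and $F^{\rm M}$ polyhedral M-convex for which every $\varepsilon$-approximating program has size at least*
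$$\bigl(c'/(m^6\varepsilon)\bigr)^{m/2}-1.$$
*The same holds with "$F^{\rm L}$ polyhedral L-convex" in place of "$F^{\rm M}$ polyhedral M-convex."*

Short descriptions are known for special costs. A circular planar network of linear resistors is equivalent to one with $O(n^2)$ arcs, by Colin de Verdière–Gitler–Vertigan [6] and Curtis–Ingerman–Morrow [7]. For cuts and distances in planar graphs there are small equivalent graphs; see [10, 12]. In these cases the terminal behavior is, from the outset, a table whose length depends only on $n$. For general convex costs it ranges over an infinite-dimensional set. Johnson [11] studied the inverse problem for nonlinear resistors on a given circular planar graph.

The closest structural results concern lattice points. Danilov–Karzanov–Koshevoy [8] showed that a tropical Plücker function on an integer box is determined by its values on "fuzzy intervals" and is generated by flows in a grid. The link between such functions and subdivisions into positroid polytopes is due to [2, 18], and Lam–Postnikov [13] studied the polytopes whose indicator functions lie in $\mathcal P_m$. These descriptions use about $(mU)^2$ numbers on a box of side $U$, which grows without bound as the lattice is refined. I know of no earlier bound polynomial in $m$ and $1/\varepsilon$ for general convex costs, even on the number of bits.

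The normal form of Section 3 is a real-variable version of the construction in [8]. The main new step is Theorem 4.4, which combines a topological property of planar solutions with a collision count. The final patching follows the partition of unity method [4, 14], developed for linear elliptic equations.

Theorem 1.1 is an existence statement. The exponent $c$ is large, no efficient construction is claimed, and the program obtained need not be a network flow problem.

Section 2 collects the facts on M/L-convexity that we need. Section 3 gives the normal form, and Section 4 studies the local structure of its minimizers. Theorem 1.1 is proved in Section 5. Section 6 contains the proof of Theorem 1.2 and two consequences of Theorem 1.1.

## 2. PLANAR NETWORKS AND M/L-CONVEXITY

### 2.1. Definitions and Known Results

We write $\chi_i$ for a unit vector and $\chi_I$ for the characteristic vector of a set $I$. Constants in $O(\cdot)$ are absolute.

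A polyhedral convex function $f$ with nonempty domain is *M-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x_u>y_u$, there is $v$ with $x_v<y_v$ such that
$$f(x)+f(y)\ge f(x-\alpha(\chi_u-\chi_v))+f(y+\alpha(\chi_u-\chi_v))$$
for all small $\alpha>0$. A polyhedral convex function $g$ with nonempty domain is *L-convex* if it is submodular and $g(h+\lambda\mathbf 1)=g(h)+\lambda r$ for some constant $r$.

The *tension cost function* of a network is the infimum of $\sum_{a=(u,v)}f_a(p(v)-p(u))$ over all potentials $p$ with given terminal values. We use the following results of [16].

**(F1)** For piecewise-linear convex arc costs, the flow cost function $F^{\rm M}$ is polyhedral M-convex and the tension cost function is polyhedral L-convex, provided each is finite somewhere (Example 2.4).

**(F2)** For M-convex $f$, the directional derivative $f'(x;\cdot)$ is determined by its values on the vectors $\chi_v-\chi_u$ (Theorem 4.15). For L-convex $g$, the derivative $g'(h;\cdot)$ is a Lovász extension (Theorem 4.32). In particular, $g'(h;\chi_I+2\chi_J)=g'(h;\chi_I)+2g'(h;\chi_J)$ if one of $I,J$ contains the other.

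**(F3)** The domains of linearity of an M-convex function are defined by inequalities of the form $\pm\sum_{i\in I}x_i\le\text{const}$ (Theorems 3.3 and 4.17).

**(F4)** Adding an affine function preserves both properties. M-convexity is preserved by restriction to a box and by infimal convolution with an M-convex function. L-convexity is preserved by imposing bounds on differences of variables and by infimal convolution with a separable piecewise-linear convex function. In each case the result is assumed to be finite somewhere (Theorems 4.18 and 4.35).

In particular, $\mathcal P_m$ is closed under restriction to a box that meets the domain.

### 2.2. Planar Networks

**LEMMA 2.1.** *Let $F$ be finite somewhere. The following are equivalent, and they imply $F\in\mathcal P_m$:*

(i) *$F$ is the cost function of a circular planar network with piecewise-linear convex costs;*

(ii) *$F^{\rm L}$ is the tension cost function of such a network with terminals $0,\dots,m$ in cyclic order.*

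*Proof.* We may make the network connected by adding arcs, with flow forced to be zero in (i) and with zero cost in (ii). A connected circular planar graph has a circular planar dual, whose terminals are the $n$ regions adjacent to the boundary circle. The flows on one graph that are conserved at the nonterminals are exactly the tensions on the other. Under this correspondence, supplies are differences of consecutive terminal potentials. This gives the equivalence, and (F1) gives the last assertion. ∎

**LEMMA 2.2.** *In case* (b) *of Theorem 1.1, $F$ is a uniform limit on $[-1,2]^m$ of functions in $\mathcal P_m$.*

*Proof.* Let $x^1,x^2,\dots$ be dense in $(-2,3)^m$. Given $k$, choose for each $j\le k$ a flow with supplies $x^j$ and cost at most $F(x^j)+1/k$. Replace each $f_a$ by its linear interpolation between the values that these flows use, and by $+\infty$ outside their range.

The new cost function $F_k$ lies in $\mathcal P_m$, and it satisfies $F_k\ge F$ and $F_k(x^j)\le F(x^j)+1/k$ for $j\le k$. Convex functions converging on a dense subset of an open box converge uniformly on its compact subsets [17, Theorem 10.8]. ∎

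## 3. A NORMAL FORM

### 3.1. Statement

Let $T=\{(s,t)\mid0\le s\le t\le m\}$, and write $\partial_d=\partial_s+\partial_t$. Let $\Delta$ be the triangle with vertices $(0,0),(1,0),(1,-1)$. Denote by $\mathcal A$ the set of Lipschitz functions $G$ on $T$ with $\nabla G\in\Delta$ almost everywhere, that is,
$$0\le\partial_sG\le1,\qquad-1\le\partial_tG\le0,\qquad0\le\partial_dG\le1.\tag{1}$$
This set is convex and closed under pointwise maxima and minima. Define $\mathbf x(G)\in\mathbf R^m$ by
$$\mathbf x(G)_i=G(i,i)-G(i-1,i-1).$$
Then $\mathbf x(G)\in K$ for $G\in\mathcal A$.

A *diagonal measure* is a finite sum $\nu=\sum_e\nu_e\,ds|_e$, where $\nu_e\ge0$ and each $e\subseteq T$ is a segment running from $e^-$ to $e^+$ in direction $(1,1)$. It defines the linear functional
$$C(G)=\int\partial_dG\,d\nu=\sum_e\nu_e\bigl(G(e^+)-G(e^-)\bigr).$$

For $(s,t)\in T$, the *interval vector* $x[s,t]\in K$ has as its $i$th coordinate the length of $[s,t]\cap[i-1,i]$. For $x\in K$, let $h$ be the linear interpolation of the partial sums $h(i)=x_1+\dots+x_i$, with $h(0)=0$. Define $b_x$ on $\partial T$ by
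$$b_x(s,s)=h(s),\qquad b_x(0,t)=0,\qquad b_x(s,m)=(h(m)-m+s)^+.$$
Call $F$ *normalized* if $F(0)=0$ and $F'(0;\chi_i)=0$ for all $i$. If $F$ is polyhedral and finite on $K$, this can be arranged by subtracting an affine function.

**THEOREM 3.1.** *Let $F\in\mathcal P_m$ be normalized and finite on $K$. There is a diagonal measure $\nu$ such that*
$$\nu\{\alpha\le s\le t\le\beta\}=F(x[\alpha,\beta])\qquad((\alpha,\beta)\in T),\tag{2}$$
$$F(x)=\min\{C(G)\mid G\in\mathcal A,\ \mathbf x(G)=x\}\qquad(x\in K).\tag{3}$$
*Moreover, some minimizer in* (3) *equals $b_x$ on $\partial T$.*

### 3.2. Proof

We first construct $\nu$. Put $\varphi(s,t)=F(x[s,t])$, and regard $s$ as horizontal and $t$ as vertical. The function $\varphi$ is continuous. On the part of $T$ in any unit lattice square, $x[s,t]$ is affine, so $\varphi$ is convex there. By (F3), $\varphi$ is affine on the faces of a finite arrangement of lines $s=\text{const}$, $t=\text{const}$ and $t-s=\text{const}$. We include all lines $s\in\mathbf Z$ and $t\in\mathbf Z$ that meet $T$.

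The function $A=-\partial_s\varphi$ is constant on each face and has the following properties.

- It does not jump across horizontal edges, because $\varphi$ is continuous.
- It weakly decreases from left to right across vertical edges with $s\notin\mathbf Z$, by convexity.
- Across a diagonal edge $e$, its value above exceeds its value below by some $\nu_e\ge0$, again by convexity in $s$.
- It vanishes on faces having an edge on $s=t$, because $F$ is normalized.

The numbers $\nu_e$ define $\nu$. Equation (2) follows from $\varphi(\alpha,\beta)=\int_\alpha^\beta A(s,\beta)\,ds$, and it determines $\nu$ uniquely. Let $F_\nu$ denote the right-hand side of (3).

**LEMMA 3.2.** *$F_\nu$ has domain $K$ and satisfies the conditions of Lemma 2.1. Hence $F_\nu\in\mathcal P_m$.*

*Proof.* For $x\in K$, the function $G(s,t)=h(s)$ is feasible. Let $Y$ consist of the points $(i,i)$ and $e^\pm$, and let $\gamma(s,t)=\max(0,s,s-t)$ be the support function of $\Delta$. A function on $Y$ extends to a member of $\mathcal A$ if and only if
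$$G(y')-G(y)\le\gamma(y'-y)\tag{4}$$
for all $y,y'\in Y$. Indeed, $\min_{y\in Y}\{G(y)+\gamma(\cdot-y)\}$ is then an extension.

Draw the horizontal, vertical and diagonal lines through each point of $Y$, and intersect them with $T$. This gives a plane graph with the points $(i,i)$ in order on its outer face. Impose (4) on every edge, in both directions.

Any two points of $Y$ are joined by two segments whose directions are consecutive among the six directions $\pm(1,0),\pm(1,1),\pm(0,1)$. The functions $s$, $t$ and $t-s$ are monotone along such a path. Hence the path lies in $T$, and $\gamma$ is additive along it. The edge constraints therefore imply (4) on $Y$. Finally, $C$ is a sum of linear costs on diagonal edges. This proves condition (ii). ∎

**LEMMA 3.3.** *$F_\nu=F$ on interval vectors.*

*Proof.* We start with an observation valid for all $x\in K$. Let $G\in\mathcal A$ with $G(0,0)=0$, and put $k=G(m,m)$. The truncation
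$$G\longmapsto\max\{0,\min\{G,\ k-t+s\}\}\tag{5}$$
stays in $\mathcal A$ and leaves $G$ unchanged on $s=t$. On each diagonal line it clips $G$ between two constants, so it does not increase $C$. We may thus assume that $0\le G\le(k-t+s)^+$.

Now let $\mathbf x(G)=x[\alpha,\beta]$, so that $k=\beta-\alpha$, and put
$$G^*=\min\{(s-\alpha)^+,\ (k-t+s)^+\}.$$
Then $G^*\in\mathcal A$ and $\mathbf x(G^*)=x[\alpha,\beta]$. Also, $\partial_dG^*$ is the indicator of $\{s>\alpha,\ t<\beta\}$, so $C(G^*)=F(x[\alpha,\beta])$ by (2). It remains to show that $C(G)\ge C(G^*)$.

The function $u=(G-G^*)^+$ equals $(G-(s-\alpha)^+)^+$, so it is nonincreasing in $t$. Choose $i\in\{1,\dots,m\}$ with $i-1\le\alpha\le i$. Then $u$ vanishes in three places:

- for $s\le i-1$, since $G(s,t)\le G(s,s)=0$;
- for $s\ge i$, since $G(s,t)\le G(i,i)+s-i\le s-\alpha$;
- for $t=m$, since $k-m+s\le s-\alpha$.

For every face $P$ in the strip $i-1\le s\le i$, the counterclockwise integral $\oint_{\partial P}du$ is zero. Multiply it by the value of $A$ on $P$, and sum over $P$. Horizontal edges cancel, and the boundary of the strip contributes nothing. An interior vertical edge contributes
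$$(A_{\rm left}-A_{\rm right})(u_{\rm top}-u_{\rm bottom})\le0.$$
The diagonal edges contribute $C(u)$. Hence $C((G-G^*)^+)\ge0$.

Apply the same argument to $F(x_m,\dots,x_1)$, the interval $[m-\beta,m-\alpha]$, and the function
$$\check G(s,t)=(k-t+s)^+-G(m-t,m-s).$$
This function lies in $\mathcal A$, since it satisfies (1) for $t-s<k$ and vanishes for $t-s\ge k$. The measure is now the mirror image of $\nu$, and $G-G^*$ is replaced by the mirror image of $G^*-G$. The reflection reverses the diagonal segments, so we obtain $C((G^*-G)^+)\le0$. Subtracting gives $C(G)\ge C(G^*)$. ∎

**LEMMA 3.4.** *If $F_1,F_2\in\mathcal P_m$ are finite on $K$ and agree on interval vectors, then they agree on $K$.*

*Proof.* Let $K_{ij}$ be the face of $K$ consisting of the vectors supported in $\{i,\dots,j\}$. We use induction on $j-i$. If $j-i\le1$, all points of $K_{ij}$ are interval vectors.

Otherwise, restrict both functions to $K_{ij}$. They agree on the *known set*, consisting of the interval vectors and the points with $x_ix_j=0$. Suppose that $\{F_1\ne F_2\}$ is nonempty, and choose $x$ in its closure with $x_i+x_j$ minimal. Then $F_1(x)=F_2(x)$, by continuity if $x_i+x_j>0$ and by induction otherwise.

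For directions $r$ feasible at $x$, put $E(r)=F_1'(x;r)-F_2'(x;r)$. We have $E(r)=0$ if $r_i+r_j<0$, and also if $x+\theta r$ is in the known set for small $\theta>0$.

Write $u\to v$ for $\chi_v-\chi_u$, with $\chi_n=0$. In the variables of $F^{\rm L}$, this direction is the characteristic vector of the cyclic interval $\{v,v+1,\dots,u-1\}$ modulo $n$. Let $r=(u\to v)$ be feasible, with $x+\theta r$ outside the known set for small $\theta>0$. Choose a second direction $r'$ as follows.

- If $u\in\{i,j\}$, take $r'=(u\to n)$.
- If $u,v\notin\{i,j\}$, take $r'=(i\to v)$.
- If $i<u<j$ and $\{v,v'\}=\{i,j\}$, take $r'=(v'\to n)$.
- If $u=n$ and $\{v,v'\}=\{i,j\}$, there is $l$ with $i<l<j$ and $x_l<1$. Take $r'=(v'\to l)$.

In each case $r'$ is feasible, $r'_i+r'_j=-1$, and the cyclic intervals of $r$ and $r'$ are nested. By (F2),
$$E(r)=E(r+2r')-2E(r')=0.$$
Thus the derivatives of $F_1$ and $F_2$ agree in all directions $u\to v$. By (F2) they agree in all directions. Hence $F_1=F_2$ near $x$, a contradiction. ∎

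*Proof of Theorem 3.1.* The three lemmas give (3). For the last assertion, take a circular planar flow network for the restriction of $F$ to $K$. Attach to each terminal $i\le m$ a fan of $r$ new terminals, by zero-cost arcs with flow range $[0,1/r]$.

Apply (3) to the new network and rescale by $1/r$. The function $\varphi$, and hence $\nu$, is unchanged. Splitting each $x_i$ equally among its $r$ terminals gives a minimizer that agrees with $b_x$ at all points $(l/r,l/r)$. Let $r\to\infty$ and use the Arzelà–Ascoli theorem. Finally, apply (5). By (1), the resulting minimizer also equals $b_x$ on the other two sides of $T$. ∎

## 4. LOCAL STRUCTURE OF MINIMIZERS

Let $\Omega$ be the interior of $T$, and put $N=m+4$. In Sections 4 and 5, $\kappa$ is the reciprocal of an integer, and $m^2\kappa$ is smaller than a suitable absolute constant. We put
$$\delta=\kappa^{126},\qquad\tau=\kappa^{177}.$$

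### 4.1. Maps of Bounded Valence

Call a map $D:\Omega\to\mathbf C=\mathbf R^2$ *regular* if it is constant or has the form $\Phi\circ\zeta$, where $\zeta$ is a quasiconformal homeomorphism onto the unit disk and $\Phi$ is holomorphic, takes no value at more than $N$ points, and has at most $N$ critical points. Both components of a regular map obey the maximum principle. By change of variables,
$$\int_{D^{-1}(E)}\det\nabla D\le N\operatorname{area}(E).\tag{6}$$

The next lemma is of a classical kind; compare the count of critical points in [1].

**LEMMA 4.1.** *Let $\Phi$ be nonconstant and holomorphic in the unit disk. Suppose that $\operatorname{Re}\Phi$ is continuous on the closed disk and that the circle splits into at most $N$ arcs on which it is monotone. Then $\Phi'$ and each $\Phi-\xi$ have at most $N$ distinct zeros.*

*Proof.* Let $\Psi$ be $iz\Phi'$ or $\Phi-\xi$. Then $\operatorname{Re}\Psi$ is the Poisson integral of a nonzero atomless measure $\mu$ that has constant sign on each of at most $2N$ arcs. Choose a nonzero real trigonometric polynomial $p$ of degree at most $N$ with $p\mu\ge0$.

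Suppose that $z_0,\dots,z_N$ are distinct zeros of $\Psi$. Regard $p$ as a Laurent polynomial, and put
$$\Xi(z)=\frac{z^{N+1}p(z)}{\prod_l(z-z_l)(1-\bar z_lz)}.$$
On the circle, $\Xi=p/\prod_l|z-z_l|^2$. Since $\Xi\Psi/z$ is holomorphic in the disk, the residue theorem shows that the mean of $\Xi(z)\Psi(rz)$ over the circle tends to $0$ as $r\uparrow1$. But its real part tends to $\int\Xi\,d\mu>0$, a contradiction. ∎

Away from a small set of values, a regular map cannot bring distant points of a small region close together. We write $B(\xi,\rho)$ for an open disk.

**LEMMA 4.2.** *Let $D$ be nonconstant and regular with $\int_\Omega|\nabla D|\le\Lambda$, where $\Lambda\ge m$. Let $0<\rho\le\rho'\le1$ and $0<\ell,\ell'\le1$. There is a set $E$ with*
$$\operatorname{area}(E)=O(\Lambda\rho/\ell+\Lambda\rho'/\ell'+N\rho'^2)$$
*and the following property. Suppose that $\xi\notin E$, that $S\subset\Omega$ is connected with $\operatorname{dist}(S,\partial T)\ge2\ell'$, and that $D(S)\subseteq B(\xi,\rho')$. Then any two points of $S$ mapped into $B(\xi,\rho)$ are at distance less than $2\ell$.*

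*Proof.* By Fubini's theorem, some square grid of lines with spacing $\ell$ has a $D$-image of total length $O(\Lambda/\ell)$. This image consists of $O(m/\ell)$ curves, so its $\rho$-neighborhood has area $O(\Lambda\rho/\ell)$. For $\xi$ outside this neighborhood, every connected subset of $D^{-1}(B(\xi,\rho))$ avoids the grid and has diameter at most $\sqrt2\,\ell$.

Let $E$ be the union of this neighborhood, its analogue for $(\rho',\ell')$, and the $\rho'$-neighborhood of the critical values.

Let $U$ be the component of $D^{-1}(B(\xi,\rho'))$ containing $S$. Its diameter is at most $\sqrt2\,\ell'$, so its closure lies in $\Omega$. Thus $D:U\to B(\xi,\rho')$ is a proper local homeomorphism onto a disk, and hence a homeomorphism. Therefore $U\cap D^{-1}(B(\xi,\rho))$ is connected, and the claim follows. ∎

### 4.2. Regularized Minimizers

Put $G^0=(2s-t)/3$. The disk of radius $1/5$ about $\nabla G^0$ lies in $\Delta$.

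**LEMMA 4.3.** *Let $F$ and $\nu$ be as in Theorem 3.1, with $\nu(T)=O(m)$, and let $X\subset K$ be finite and nonempty. For $x\in X$ there are $U_x\in\mathcal A$ with $U_x(0,0)=0$, and regular maps $Z_x$ with first component $P_x$, such that for all $x,y\in X$:*

(i) *$\|\mathbf x(U_x)-x\|_\infty\le\kappa$ and $C(U_x)\le F(x)+O(m^2\kappa)$;*

(ii) *$\|\nabla(P_x-P_y)-\nabla(U_x-U_y)\|_{L^2(\Omega)}\le\kappa^2\delta$;*

(iii) *$\int_\Omega|\nabla Z_x|\le\kappa^{-2}$;*

(iv) *$Z_x-Z_y$ is regular, and $\det\nabla(Z_x-Z_y)\ge2\kappa|\nabla(P_x-P_y)|^2$.*

*Proof.* Shorten each segment of $\nu$ slightly and spread it over a thin parallelogram of parallel segments in $T$. This gives a bounded function $w\ge0$ such that
$$\Bigl|\int w\,\partial_dG-C(G)\Bigr|\le\kappa\qquad(G\in\mathcal A).$$
Taking $G=s$ shows that $\int w=O(m)$. Put
$$I(G)=\int_\Omega\bigl(w\,\partial_dG+\kappa|\nabla G|^2\bigr).$$

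Let $\bar G_x=(1-\kappa)G_x^*+\kappa G^0$, where $G_x^*$ is a minimizer in (3) with boundary values $b_x$. Let $U_x$ be the unique minimizer of $I$ among the members of $\mathcal A$ that equal $\bar G_x$ on $\partial T$. Its boundary values and the inequality $I(U_x)\le I(\bar G_x)$ give (i).

Next let $G_x$ minimize
$$I(G)+R\int_\Omega\operatorname{dist}(\nabla G,\Delta)^2\qquad\text{over }\bar G_x+W^{1,2}_0(\Omega).$$
The minimum is at most $I(U_x)$. As $R\to\infty$, the functions $G_x$ therefore stay bounded in $W^{1,2}$, every weak limit lies in $\mathcal A$ and equals $U_x$, and $I(G_x)\to I(U_x)$. Hence $G_x\to U_x$ strongly.

The Euler–Lagrange equation says that the field
$$a_x=w\cdot(1,1)+2\kappa\nabla G_x+r_x,\qquad r_x=2R\bigl(\nabla G_x-\operatorname{proj}_\Delta\nabla G_x\bigr),$$
is divergence free. Hence $a_x=(\partial_tH_x,-\partial_sH_x)$ for some $H_x\in W^{1,2}(\Omega)$. Fix $x_0\in X$ and put
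$$Z_x=(G_x-G_{x_0},\ H_x-H_{x_0}).$$
Then (ii) holds for large $R$.

The vector $r_x$ is an outer normal of $\Delta$ at $\operatorname{proj}_\Delta\nabla G_x$, and the disk of radius $\kappa/5$ about $\nabla\bar G_x$ lies in $\Delta$. Thus $r_x\cdot\nabla(G_x-\bar G_x)\ge\kappa|r_x|/5$. Testing the equation with $G_x-\bar G_x$ yields
$$\frac\kappa5\int|r_x|\le-\int\bigl(w\cdot(1,1)+2\kappa\nabla G_x\bigr)\cdot\nabla(G_x-\bar G_x).$$
As $R\to\infty$, the right-hand side tends to a quantity that is $O(m^2)$. So $\int|\nabla Z_x|=O(m^2/\kappa)$ for large $R$, which gives (iii). Fix one $R$ large enough for all $x\in X$.

Finally, let $D=Z_x-Z_y$ and $u=G_x-G_y$. The map $p\mapsto p-\operatorname{proj}_\Delta p$ is monotone and $1$-Lipschitz. Hence
$$\det\nabla D=(a_x-a_y)\cdot\nabla u\ge2\kappa|\nabla u|^2,\qquad|a_x-a_y|\le2(\kappa+R)|\nabla u|.$$
Thus $D$ is quasiregular. By the Stoilow factorization [3, Theorem 5.5.1] and the Riemann mapping theorem, $D=\Phi\circ\zeta$, where $\Phi$ is holomorphic and the quasiconformal map $\zeta$ extends to a homeomorphism of $T$ onto the closed disk.

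The same inequalities show that $u$ solves a uniformly elliptic linear equation in divergence form. Its boundary values are Lipschitz, so $u$ is continuous on $T$ [9, Theorem 8.30]. These boundary values are $(1-\kappa)(b_x-b_y)$, which has at most $m+4=N$ linear pieces. By Lemma 4.1, $D$ is regular. ∎

The distortion of $\zeta$ may be arbitrarily large. It does not enter any estimate below.

### 4.3. Few Local Shapes

A *grid point* is a point $q\in\delta\mathbf Z^2\cap T$, and its *cell* is $Q_q=(q+[-\delta,\delta]^2)\cap T$. There are at most $m^2\delta^{-2}$ cells, and they have bounded overlap. Define a pseudometric on $X$ by
$$d_q(x,y)=\delta^{-1}\|\nabla(P_x-P_y)\|_{L^2(Q_q)}.$$
Given a probability measure $\mu$ on $X$, call $x$ *isolated at $q$* if
$$\mu\{y\mid d_q(x,y)\le\kappa^2\}\le\tau.$$

**THEOREM 4.4.** *In the setting of Lemma 4.3, let $x$ be drawn from any probability measure $\mu$ on $X$. The expected number of grid points at which $x$ is isolated is at most $2\kappa^2\delta^{-2}$.*

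The idea is that $Z_x(q)-Z_x(q')$ has only two coordinates, so it often nearly coincides for two random solutions. If these solutions differ near both $q$ and $q'$, their difference nearly fails to be injective. Lemma 4.2 makes this rare.

*Proof.* Put $k=\kappa^{-82}$, and partition $\delta\mathbf Z^2$ into $k\times k$ *blocks*. The *square* $S$ of a block is the union of the sets $q+[-\delta,\delta]^2$ over its points. Call the block *inner* if $S\subset T$ and $\operatorname{dist}(S,\partial T)\ge2\kappa^3$. Call $x$ *tame at $q$* if $q$ lies in an inner block, with square $S$, and
$$\operatorname{diam}Z_x(Q_q)\le\kappa^{-5}\delta,\qquad\operatorname{diam}Z_x(S)\le\kappa^{-5}k\delta.$$

*Claim 1.* Each $x$ fails to be tame at no more than $\kappa^2\delta^{-2}$ grid points.

Let $S'$ be a square of side $a$ whose concentric double $2S'$ lies in $\Omega$. Averaging over the boundaries of the intermediate squares and applying the maximum principle, we get
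$$\operatorname{diam}Z_x(S')=O\Bigl(a^{-1}\int_{2S'}|\nabla Z_x|\Bigr).$$
By Lemma 4.3 (iii) and bounded overlap, each of the two diameter conditions fails at $O(\kappa^3\delta^{-2})$ points of inner blocks. There are $O(m\kappa^3\delta^{-2})$ grid points outside inner blocks. This proves Claim 1.

Let $\mathcal B_x$ be the set of grid points at which $x$ is both isolated and tame. Suppose that the theorem fails. Then
$$\mathbf E|\mathcal B_x|\ge\kappa^2\delta^{-2}.\tag{7}$$

Put $\ell=\sqrt k\,\delta$. A *far pair* is an ordered pair $(q,q')$ in one inner block with $|q-q'|\ge2\ell$. For $x,y\in X$ and $D=Z_x-Z_y$, call a far pair a *collision* if
$$q,q'\in\mathcal B_x\cap\mathcal B_y,\qquad|D(q)-D(q')|\le\kappa^{-5}\delta,\tag{8}$$
$$d_q(x,y)>\kappa^2,\qquad d_{q'}(x,y)>\kappa^2.\tag{9}$$

*Claim 2.* For independent $x,y$ drawn from $\mu$, the expected number of collisions is at least $c_0\kappa^{11}\delta^{-2}$, where $c_0>0$ is absolute.

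There are at most $m^2/(k\delta)^2$ inner blocks. By (7) and the Cauchy–Schwarz inequality, the expected number of ordered pairs in $\mathcal B_x$ that share a block is at least
$$\kappa^4k^2\delta^{-2}/m^2\ge2\kappa^5k^2\delta^{-2}.$$
Only $O(m^2k\delta^{-2})$ pairs are at distance less than $2\ell$. Put $\pi(q,q')=\mu\{x\mid q,q'\in\mathcal B_x\}$. The sum of $\pi$ over far pairs is then at least $\kappa^5k^2\delta^{-2}$. Since there are at most $\kappa^{-1}k^2\delta^{-2}$ far pairs,
$$\sum_{\text{far pairs}}\pi(q,q')^2\ge\kappa^{11}k^2\delta^{-2}.$$

If $q,q'\in\mathcal B_x$ share a block, then $Z_x(q)-Z_x(q')$ lies in the closed disk of radius $\kappa^{-5}k\delta$ about the origin. This disk can be partitioned into $O(k^2)$ sets of diameter at most $\kappa^{-5}\delta$. Hence (8) has probability at least $\pi(q,q')^2/O(k^2)$.

By the definition of isolation, the probability that (8) holds and (9) fails is at most $2\tau$. Summed over far pairs, this loss is at most $2\tau\kappa^{-1}k^2\delta^{-2}=2\kappa^{12}\delta^{-2}$. This proves Claim 2.

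*Claim 3.* For any fixed $x,y$, there are $O(\kappa^{12}\delta^{-2})$ collisions.

We may assume that $D$ is nonconstant. If $d_q(x,y)>\kappa^2$, then $\int_{Q_q}\det\nabla D\ge2\kappa^5\delta^2$ by Lemma 4.3 (iv). By (6) and $N\le\kappa^{-1}$, every measurable set $E$ satisfies
$$\#\{q\mid d_q(x,y)>\kappa^2,\ D(Q_q)\subseteq E\}=O\bigl(\kappa^{-6}\delta^{-2}\operatorname{area}(E)\bigr).\tag{10}$$

Apply Lemma 4.2 with the above $\ell$ and with
$$\Lambda=2\kappa^{-2},\qquad\rho=4\kappa^{-5}\delta,\qquad\rho'=k\rho=4\kappa^{39},\qquad\ell'=\kappa^3.$$
The exceptional set $E$ has area $O(\kappa^{34})$.

Let $(q,q')$ be a collision in a block with square $S$, and let $\xi\in D(Q_q)$. Tameness and (8) give $D(q),D(q')\in B(\xi,\rho)$ and $D(S)\subseteq B(\xi,\rho')$. Since $|q-q'|\ge2\ell$, we must have $\xi\in E$. Thus $D(Q_q)\subseteq E$, and (10) leaves $O(\kappa^{28}\delta^{-2})$ choices for $q$.

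Also $D(Q_{q'})\subseteq B(D(q),\rho)$. Given $q$, (10) therefore leaves $O(\kappa^{-16})$ choices for $q'$. This proves Claim 3.

Claims 2 and 3 contradict each other, because $\kappa$ is small. ∎

## 5. CONSTRUCTION OF THE PROGRAM

We now prove Theorem 1.1. By Lemma 2.2, it suffices to treat $F\in\mathcal P_m$ with $|F|\le2$ on $[-1,2]^m$. We construct a program of size $\kappa^{-O(1)}$ with error $O(m^2\kappa)$. Taking $1/\kappa$ to be a sufficiently large integer of order $m^2/\varepsilon$ then gives the theorem.

### 5.1. Smoothing

We first arrange that $\nu$ gives little mass to each cell. Restrict $F$ to $[-1,2]^m$. Let $\theta$ be the linear interpolation of $z^2/\kappa$ on $\delta\mathbf Z\cap[-1,1]$, with its two outer pieces extended linearly. With $\chi_n=0$, put
$$F_1(x)=\min_{z\in\mathbf R^m}\Bigl\{F\Bigl(x-\sum_{i=1}^mz_i(\chi_i-\chi_{i+1})\Bigr)+\sum_{i=1}^m\theta(z_i)\Bigr\}.$$
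This convolves $F^{\rm M}$ with the flow cost function of a path, and $F^{\rm L}$ with a separable function. Hence $F_1\in\mathcal P_m$ by (F1) and (F4).

On $[-\frac12,\frac32]^m$, the subgradients of $F$ have entries of absolute value at most $8$. Also $\theta(z)\ge16|z|-64\kappa$. It follows that $F-64m\kappa\le F_1\le F$ on this box. In particular, $F_1$ is $O(1)$-Lipschitz in each coordinate on $K$.

We have $\theta(z+\delta)+\theta(z-\delta)-2\theta(z)\le2\delta^2/\kappa$ and $\chi_i=\sum_{l=i}^m(\chi_l-\chi_{l+1})$. Perturbing an optimal $z$ therefore gives
$$F_1(x+\delta\chi_i)+F_1(x-\delta\chi_i)-2F_1(x)\le2m\delta^2/\kappa.\tag{11}$$

Normalize $F_1$ by subtracting an affine function with coefficients $O(1)$, and call the result $F$. The affine function can be restored in the program at the end, with its coefficients rounded to multiples of $\kappa$.

Let $\nu$ be given by Theorem 3.1. By (2), $\nu(T)=O(m)$, and the mass of a square of the $\delta$-grid in $T$ has the form
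$$F(y+\delta\chi_i+\delta\chi_j)-F(y+\delta\chi_i)-F(y+\delta\chi_j)+F(y).$$
The first term is at most the average of $F(y+2\delta\chi_i)$ and $F(y+2\delta\chi_j)$. By (11), the mass is at most $2m\delta^2/\kappa$. A half-square along $s=t$ has mass $F(\delta\chi_i)$. This obeys the same bound, because $F(-\delta\chi_i)\ge0=F(0)$. Hence
$$\nu(Q_q)\le8m\delta^2/\kappa\qquad\text{for all }q.\tag{12}$$

### 5.2. Local Dictionaries

Triangulate $T$ by the horizontal, vertical and diagonal lines through the grid points, and let $\psi_q$ be the piecewise-linear hat functions. Then $\sum_q\psi_q=1$, each $\psi_q$ is supported in $Q_q$, and $|\nabla\psi_q|=O(1/\delta)$. Put
$$C_q(G)=\int\psi_q\,\partial_dG\,d\nu.$$
Thus $C=\sum_qC_q$, and $0\le C_q(G)\le\nu(Q_q)$ for $G\in\mathcal A$. Apply Lemma 4.3 with $X=\kappa\mathbf Z^m\cap K$.

**LEMMA 5.1.** *There are an absolute integer constant $c_1$ and sets $\mathcal D_q\subseteq X$ of cardinality $\kappa^{-O(1)}$ with the following property. For every $x\in X$ and all but at most $4\kappa^2\delta^{-2}$ grid points $q$, some $y\in\mathcal D_q$ satisfies*
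$$\operatorname{osc}_{Q_q}(U_x-U_y)\le c_1\kappa\delta,\qquad C_q(U_y)\le C_q(U_x).\tag{13}$$

*Proof.* We proceed in rounds. Let $X'\subseteq X$ be the set of points not yet treated, and let $\mu$ be uniform on $X'$.

For each $q$, consider the points of $X'$ that are not isolated at $q$. Choose among them a maximal family with pairwise $d_q$-distances greater than $2\kappa^2$. Their balls of radius $\kappa^2$ are disjoint, so the family has at most $1/\tau$ members. The nonisolated points therefore fall into at most $1/\tau$ classes of $d_q$-diameter at most $4\kappa^2$. From each class, add to $\mathcal D_q$ a member $y$ minimizing $C_q(U_y)$.

If $x$ and $y$ are in one class, then $\|\nabla(U_x-U_y)\|_{L^2(Q_q)}\le5\kappa^2\delta$ by Lemma 4.3 (ii). Since the gradients are bounded, the $L^4$ norm is $O(\kappa\delta^{1/2})$. Morrey's inequality then bounds the oscillation by $O(\kappa\delta)$. Its constant is absolute, since the cells are convex and have only finitely many shapes. Thus (13) holds whenever $x\in X'$ is not isolated at $q$.

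By Theorem 4.4 and Markov's inequality, at least half of the points of $X'$ are isolated at no more than $4\kappa^2\delta^{-2}$ grid points. Declare these points treated. The process ends after at most $1+\log_2|X|=O(m\log(1/\kappa))$ rounds. ∎

### 5.3. The Program

Refine the triangulation to mesh width $\kappa\delta$. A *mesh function* is a continuous function that is affine on each small triangle, and it is represented by its nodal values. Each triangle has sides in the three directions of (1). Hence the mesh interpolant of a member of $\mathcal A$ is again in $\mathcal A$.

Let $\widehat U_y$ denote the nodal values of $U_y$, rounded to multiples of $\kappa\delta$. Let $\widehat C_{qy}$ be $C_q(U_y)$, rounded to a multiple of $\kappa\delta^2$.

The variables of the program are mesh functions $U$ and $W_q$, and nonnegative numbers $\lambda_q$ and $\lambda_{qy}$ for $y\in\mathcal D_q$. The program minimizes
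$$\sum_q\Bigl(\frac{8m\delta^2}{\kappa}\lambda_q+\sum_y\lambda_{qy}\widehat C_{qy}\Bigr)\tag{14}$$
subject to $\nabla U\in\Delta$, $\|\mathbf x(U)-x\|_\infty\le2\kappa$, and, for every $q$,
$$\lambda_q+\sum_y\lambda_{qy}=1,\qquad\nabla W_q\in\lambda_q\Delta,$$
$$\Bigl|U-W_q-\sum_y\lambda_{qy}\widehat U_y\Bigr|\le(c_1+1)\kappa\delta\quad\text{at the nodes in }Q_q.$$
All constraints are linear, and the size is $\kappa^{-O(1)}$. Let $\widetilde F$ be the value function, and fix $x\in K$.

*Upper bound.* Choose $x'\in X$ with $\|x-x'\|_\infty\le\kappa$, and let $U$ interpolate $U_{x'}$. Where (13) holds for $x'$ and some $y\in\mathcal D_q$, take $\lambda_{qy}=1$ and let $W_q$ be a suitable constant. At the remaining grid points, take $\lambda_q=1$ and $W_q=U$. This solution is feasible. By Lemmas 5.1 and 4.3 (i),
$$\widetilde F(x)\le C(U_{x'})+32m\kappa+m^2\kappa\le F(x)+O(m^2\kappa).$$

*Lower bound.* Given any feasible solution, put
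$$G_q=W_q+\sum_y\lambda_{qy}U_y\in\mathcal A,\qquad G=\sum_q\psi_qG_q.$$
The nodal constraints and the Lipschitz bounds give $|G_q-U|=O(\kappa\delta)$ throughout $Q_q$. By (12), $\sum_qC_q(G_q)$ exceeds the objective value (14) by at most $m^2\kappa$. Since $\sum_q\psi_q=1$,
$$\nabla G=\sum_q\psi_q\nabla G_q+\sum_q(G_q-U)\nabla\psi_q.$$
The first sum lies in $\Delta$, and the second is $O(\kappa)$. The same identity holds for $\partial_d$ almost everywhere on each segment of $\nu$. Hence $C(G)\le\sum_qC_q(G_q)+O(m\kappa)$.

For a suitable $\kappa'=O(\kappa)$, the function $G'=(1-\kappa')G+\kappa'G^0$ belongs to $\mathcal A$. It satisfies $C(G')\le C(G)+O(m\kappa)$ and $\|\mathbf x(G')-x\|_\infty=O(\kappa)$. By (3),
$$F(x)\le F(\mathbf x(G'))+O(m\kappa)\le C(G')+O(m\kappa).$$
Minimizing over feasible solutions gives $F(x)\le\widetilde F(x)+O(m^2\kappa)$. This completes the proof of Theorem 1.1. ∎

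## 6. LOWER BOUNDS AND CONSEQUENCES

We use the standard bump construction for the metric entropy of convex functions; see [5]. Fix a smooth radial function $\omega$ with $0\le\omega\le1$, equal to $1$ near the origin and supported in the open ball of radius $1/2$. Its Hessian has operator norm $O(1)$. For $\eta>0$, $0<\rho\le1$ and $Y\subseteq\rho\mathbf Z^m\cap K$, put
$$\omega_Y(x)=\eta\rho^2\sum_{y\in Y}\omega\bigl((x-y)/\rho\bigr).$$
These are at least $2^{\rho^{-m}}$ functions with Hessians of norm $O(\eta)$. Any two of them differ by $\eta\rho^2$ somewhere on $K$. On the other hand, there are fewer than $2^{\sigma+1}$ programs of size at most $\sigma$.

*Proof of Theorem 1.2.* Let $g$ be smooth and invariant along $\mathbf 1$, with nonpositive mixed second derivatives. Then $g$ is convex and submodular. Restrict it to the points of $k^{-1}\mathbf Z^n$ with all $|p_i-p_j|\le k$, and take the convex closure $g_k$. By [16, Theorem 6.10], $g_k$ is polyhedral L-convex. Moreover, $g_k\ge g$ and $g_k\to g$ locally uniformly.

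Let $\eta$ be a small absolute multiple of $m^{-2}$. For the L-convex case, define $Q$ by
$$Q^{\rm L}(h)=\tfrac12\sum_{i<j}(h_i-h_j)^2.$$
Every $(Q+\omega_Y)^{\rm L}$ has negative mixed second derivatives, so it is a locally uniform limit of polyhedral L-convex functions.

For the M-convex case, take
$$Q(x)=\tfrac12\sum_ix_i^2+\tfrac12\Bigl(\sum_ix_i\Bigr)^2.$$
The conjugate of $Q^{\rm M}$ has all mixed second derivatives equal to $-1/n$. Adding $\omega_Y$ to $Q$ changes the inverse Hessian by $O(\eta)$ in operator norm, so it changes these derivatives by $O(\eta\sqrt m)$. They therefore remain negative. Approximate the conjugate of $(Q+\omega_Y)^{\rm M}$ as above, and conjugate back. By [16, Theorem 5.1], we obtain polyhedral M-convex functions converging to $(Q+\omega_Y)^{\rm M}$ locally uniformly on its domain.

In both cases $|Q+\omega_Y|=O(m^4)$ on $[-2,3]^m$. After scaling, we have at least $2^{\rho^{-m}}$ polyhedral functions of the required kind. Their pairwise uniform distances on $K$ exceed $2c'\rho^2/m^6$, for an absolute $c'>0$.

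Take $\rho^2=m^6\varepsilon/c'$; the assertion is trivial if this exceeds $1$. No program $\varepsilon$-approximates two of these functions. Hence one of them requires size at least $\rho^{-m}-1$. ∎

Theorem 1.1 implies that polynomially many random measurements determine a planar cost function approximately.

**COROLLARY 6.1.** *Let $F$ and $\varepsilon$ be as in Theorem 1.1. Draw $r\ge(m/\varepsilon)^{c+2}$ independent points from any probability distribution on $K$. With probability at least $1-\varepsilon$, every program of size at most $(m/\varepsilon)^c$ whose value is within $\varepsilon$ of $F$ at these points is within $\varepsilon$ of $F$ outside a set of probability at most $\varepsilon$. Such a program exists.*

*Proof.* Existence is Theorem 1.1. With $\sigma=(m/\varepsilon)^c$, the union bound shows that the failure probability is at most $2^{\sigma+1}(1-\varepsilon)^r\le\varepsilon$. ∎

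It also shows that the characterization of linear planar networks in [6, 7] cannot be extended to nonlinear ones by imposing it on the Hessian at each point.

**COROLLARY 6.2.** *For every $m>2c$ there is a smooth, strictly convex function $F$ on $\mathbf R^m$ such that:*

(i) *for every $x$, the form $y\mapsto\frac12y^{\mathsf T}\nabla^2F(x)y$ is the cost function of a circular planar network of linear resistors;*

(ii) *$F$ is not a pointwise limit of cost functions of circular planar networks with convex arc costs, nor of members of $\mathcal P_m$.*

*Proof.* By [6, 7], the cost functions of well-connected circular planar networks of linear resistors form a nonempty open set of positive definite quadratic forms. Fix $Q$ in this set. For small $\eta$, all the functions $Q+\omega_Y$ satisfy (i).

Suppose that none of them satisfies (ii). Pointwise convergence of convex functions to a finite limit is locally uniform. After scaling, Theorem 1.1 and the above count give $\rho^{-m}-1\le(m/\varepsilon)^c$, where $\varepsilon$ is a fixed multiple of $\rho^2$. This fails as $\rho\to0$. ∎

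**REMARK 6.3.** Theorem 1.1 leaves open whether the approximating program can be taken to be a circular planar network with $(m/\varepsilon)^{O(1)}$ arcs. It also leaves open the case of planar networks whose terminals lie on several faces. For general background on network transformations of M/L-convex functions, see [15].
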